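\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\Cov}{\operatorname{Cov}}
\newtheorem{theo}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Def}{Definition}
\newtheorem{Rem}{Remark}

\title{Subsampling weakly dependent time series:\\
a short proof of strong consistency}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This note gives a short, self-contained proof of the main theorem of
Doukhan, Prohl and Robert (2011) on the smooth subsampling estimator
for $\eta$ or $\lambda$-weakly dependent time series. One counting
argument covers the four cases of the theorem, with no induction and no
imported moment inequality. It needs less than the original
assumptions, and it also applies to the rough estimator.
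\end{abstract}

\section{Introduction}

Politis and Romano (1994) \cite{PR} showed how to estimate the law of a
statistic from its values on short blocks of the sample. Bertail
\textit{et al.} (2004) \cite{BHPW} carried the method over to diverging
statistics such as the maximum. For time series both works assume
strong mixing, which fails for a model as simple as
$X_t=(X_{t-1}+\xi_t)/2$ with iid fair Bernoulli inputs (see Andrews
(1984) \cite{And}). Doukhan, Prohl and Robert (2011) \cite{DPR}
replaced mixing by the weak dependence of Doukhan and Louhichi (1999)
\cite{DL}. Their main result, Theorem~1, bounds the centered moments of
a smooth subsampling estimator and deduces its uniform almost sure
convergence. (We refer throughout to the arXiv version of \cite{DPR}.)

The proof in \cite{DPR}, the only one we know of, rests on a recursive
inequality from \cite{DL}. A product of $p$ centered variables is cut
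at its largest time gap, which leaves a covariance and a product of two
moments of lower order. All orders $q\le p$ must then be estimated and
combined by induction, and the estimates are worked out separately for
two sampling schemes and two kinds of dependence.

Our aim is to dispense with this recursion. We single out the
\emph{most isolated factor} of the product and cut on both sides of it.
This factor is centered, so only covariances remain. If no factor is
isolated, then at least $p/2$ of the gaps are short, and there are few
such products. We measure distances on the time scale of the
observations, so the two sampling schemes need no separate treatment.

Decoupling an isolated index is a classical device under mixing; see
Yoshihara (1976) \cite{Yos} and Arcones (1998) \cite{Arc} for
$U$-statistics. The summability condition to which it leads here is the
analogue of that of Yokoyama (1980) \cite{Yok} for bounded strongly
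mixing sequences. What we add is its use for Lipschitz functions of
growing blocks, in a form which yields the whole theorem at once. No
result of these papers is used in the proofs.

Section \ref{wd} recalls the dependence coefficients, Section
\ref{sub} states the results, and Section \ref{proofs} proves them.

\section{Weak dependence}\label{wd}

Throughout, $X=(X_t)_{t\in\mathbb Z}$ is real-valued and strictly
stationary. For $f:\R^u\to\R$, we write $\Lip f$ for the Lipschitz
constant of $f$ with respect to the norm $|x_1|+\cdots+|x_u|$.

\begin{Def}[\cite{DL}]\label{def}
The coefficients $\eta(r)$ and $\lambda(r)$ are the smallest constants
such that
\[
\big|\Cov\big(f(X_{i_1},\ldots,X_{i_u}),g(X_{j_1},\ldots,X_{j_v})\big)\big|
\]
is at most, respectively,
\[
(u\Lip f+v\Lip g)\,\eta(r)\quad\mbox{and}\quad
(u\Lip f+v\Lip g+uv\Lip f\,\Lip g)\,\lambda(r),
\]
for all $u,v\ge1$, all dates
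$i_1\le\cdots\le i_u\le j_1\le\cdots\le j_v$ with $j_1-i_u=r$, and all
Lipschitz $f,g$ with $\|f\|_\infty,\|g\|_\infty\le1$. The process is
$\eta$ (or $\lambda$)-weakly dependent if that coefficient tends to $0$
as $r\to\infty$.
\end{Def}

We do not assume that the coefficients are monotone.

\section{Subsampling the distribution of converging statistics}\label{sub}

Let $\K_n$ be the distribution function of a statistic
$s_n(X_1,\ldots,X_n)$, and put $L(n)=\Lip s_n$. The convergence
assumption is that, for some distribution function $\K$ with density
$\K'$,
\begin{equation}\label{con}
\sup_{x\in\R}|\K_n(x)-\K(x)|\to0,\qquad \|\K'\|_\infty<\infty .
\end{equation}
Take block lengths $b=b_n\to\infty$ with $b/n\to0$. Discarding finitely
many $n$, we suppose $b\le n/2$. The blocks are
$Y_t=(X_{t+1},\ldots,X_{t+b})$ for $t\in T=\{0,a,\ldots,(N-1)a\}$,
where
\[
\begin{array}{lll}
a=1, & N=n-b & \mbox{for overlapping samples},\\
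a=b, & N=\lfloor n/b\rfloor & \mbox{for non-overlapping samples}.
\end{array}
\]
The only properties of these schemes that we use are
\begin{equation}\label{scheme}
a\le b,\qquad aN\ge n/2 .
\end{equation}
In particular the proofs are unchanged if $T$ is translated.

Let $\varphi(y)=1$ for $y\le0$, $\varphi(y)=1-y$ on $[0,1]$, and
$\varphi(y)=0$ for $y\ge1$. Given $\epsilon_n\downarrow0$, the smooth
and rough estimators are
\[
\widetilde\K_{b,n}(x)=\frac1N\sum_{t\in T}
\varphi\Big(\frac{s_b(Y_t)-x}{\epsilon_n}\Big),\qquad
\widehat\K_{b,n}(x)=\frac1N\sum_{t\in T}\ind\{s_b(Y_t)\le x\}.
\]
Set
\[
\widetilde\Delta^{(p)}_{b,n}(x)=
\Big|\E\Big[\big(\widetilde\K_{b,n}(x)-\E\widetilde\K_{b,n}(x)\big)^p\Big]\Big| ,
\]
and write $u_n\prec v_n$ if $u_n\le cv_n$ for a constant $c$ that does
not depend on $n$.

The following is Theorem 1 of \cite{DPR}, with the exponent
$\lfloor p/2\rfloor$ improved to $\lceil p/2\rceil$.

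\begin{theo}[Smooth subsampler]\label{smooth}
Suppose that (\ref{con}) holds, and fix $\delta>0$ and an integer
$p\ge1$. For \emph{overlapping} samples, suppose that one of the
following two lines holds:
\begin{align*}
&\sum_{r=0}^{\infty}(r+1)^{p-2}\eta(r)<\infty, &&
\frac bn\Big(1\vee\frac{L(b)}{\epsilon_n}\Big)\prec n^{-\delta};\\
&\sum_{r=0}^{\infty}(r+1)^{p-2}\lambda(r)<\infty, &&
\frac bn\Big(1\vee\frac{L(b)}{\epsilon_n}\vee
\frac{bL(b)^2}{\epsilon_n^2}\Big)\prec n^{-\delta}.
\end{align*}
For \emph{non-overlapping} samples, suppose that one of the following
two lines holds:
\begin{align*}
&\sum_{r=0}^{n-1}(r+1)^{p-2}\eta(r)\prec b^{p-2}, &&
\frac bn\Big(1\vee\frac{bL(b)}{\epsilon_n}\Big)\prec n^{-\delta};\\
&\sum_{r=0}^{n-1}(r+1)^{p-2}\lambda(r)\prec b^{p-2}, &&
\frac bn\Big(1\vee\frac{bL(b)}{\epsilon_n}\vee
\frac{bL(b)^2}{\epsilon_n^2}\Big)\prec n^{-\delta}.
\end{align*}
Then
\[
\sup_{x\in\R}\widetilde\Delta^{(p)}_{b,n}(x)\prec n^{-\lceil p/2\rceil\delta}.
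\]
If moreover $p$ is even and $p\delta>2$, then
\[
\sup_{x\in\R}\big|\widetilde\K_{b,n}(x)-\K(x)\big|\to0\qquad\mbox{a.s.}
\]
\end{theo}

For the rough estimator, almost sure convergence is obtained in
\cite[Theorem 3]{DPR} under a concentration condition on the law of the
statistic. The next result, a by-product of our proof, requires no such
condition.

\begin{theo}[Rough subsampler]\label{rough}
Suppose that the assumptions of Theorem \ref{smooth} hold with $1$ in
place of $\epsilon_n$, for an even $p$ with $p\delta>2$. Then
$\sup_x|\widehat\K_{b,n}(x)-\K(x)|\to0$ a.s. The same is true of
$\widetilde\K_{b,n}$ for every choice of $\epsilon_n\downarrow0$.
\end{theo}

\begin{Rem}[on the assumptions]\strut\upshape
\begin{itemize}
\item \emph{Dependence.} By Lemma \ref{mom} below, the summability
conditions may be replaced, for $p\ge2$, by
$\sum_{r\ge1}r^{\lceil p/2\rceil-1}\eta(r)<\infty$ or its analogue for
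$\lambda$. For even $p$ this halves the exponent $p-2$.
\item \emph{Sampling schemes.} The bandwidth conditions stated for
overlapping samples suffice for both schemes; see (\ref{common}).
\item \emph{Extremes.} Lemma \ref{mom} is uniform in $x$ and does not
use (\ref{con}). It therefore applies to the non-normalized maximum,
for which $L(b)=1$.
\end{itemize}
\end{Rem}

\section{Proofs}\label{proofs}

\subsection{Proofs for smooth subsampling}

Put $\ell=L(b)/\epsilon_n$. According to the kind of dependence, set
\[
(\gamma,\Lambda)=(\eta,\ \ell)\qquad\mbox{or}\qquad
(\gamma,\Lambda)=(\lambda,\ \ell+b\ell^2).
\]

\begin{Lemma}\label{mom}
Let $p\ge2$ and $k=\lceil p/2\rceil$. For both schemes, any $x\in\R$
and any value of $\epsilon_n>0$,
\[
\widetilde\Delta^{(p)}_{b,n}(x)\le C_p\Big(\frac bn\Big)^k
\Big(1+\Lambda\sum_{r=b}^{n-1}\Big(\frac rb\Big)^{k-1}\gamma(r)\Big),
\]
where $C_p$ depends only on $p$.
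\end{Lemma}

\paragraph{Proof.}
Let $Z_t$ be $\varphi((s_b(Y_t)-x)/\epsilon_n)$ minus its mean. It is
an $\ell$-Lipschitz function of $Y_t$, bounded by $1$ in absolute
value. Below, $\mathbf t=(t_1\le\cdots\le t_p)$ runs over the
non-decreasing $p$-tuples in $T$. Define
\[
M(\mathbf t)=|\E[Z_{t_1}\cdots Z_{t_p}]|\le1,\qquad
D(\mathbf t)=\max_j\min_{i\ne j}|t_i-t_j|<n .
\]
Thus $D$ is the distance from the most isolated entry to the others.
Expanding the $p$-th power gives
\begin{equation}\label{expand}
\widetilde\Delta^{(p)}_{b,n}(x)\le p!\,N^{-p}\sum_{\mathbf t}M(\mathbf t).
\end{equation}

\noindent\underline{Few tuples have no isolated entry.}
Let $r\ge b$. If $D(\mathbf t)\le r$, each of the $p$ entries is an
endpoint of a gap $t_{j+1}-t_j\le r$. A gap has two endpoints, so there
are at least $k$ such gaps. Select the positions of $k$ of them, in at
most $2^p$ ways, and then choose $t_1,\ldots,t_p$ in order. The right
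endpoint of a selected gap has at most $1+r/a\le2r/a\le4Nr/n$ possible
values, by (\ref{scheme}). Every other entry has at most $N$. Hence
\begin{equation}\label{count}
N^{-p}\,\#\{\mathbf t:D(\mathbf t)\le r\}\le2^p(4r/n)^k,\qquad r\ge b .
\end{equation}

\noindent\underline{An isolated entry makes the moment small.}
Let $j$ attain the maximum in $D=D(\mathbf t)$, and let $r$ be an
integer with $1\le r\le D-b$. Put $U=\prod_{i<j}Z_{t_i}$ and
$V=\prod_{i>j}Z_{t_i}$, an empty product being $1$. Since
$\E Z_{t_j}=0$,
\[
\E[UZ_{t_j}V]=\Cov(U,Z_{t_j}V)+\E[U]\,\Cov(Z_{t_j},V).
\]
The first covariance vanishes if $j=1$, and the second if $j=p$.
Otherwise each has two arguments that are products of at most $p-1$ of
the $Z_t$. These are functions of at most $(p-1)b$ observations,
bounded by $1$ and $p\ell$-Lipschitz, and their two sets of dates are
more than $D-b\ge r$ apart. Give the later function one dummy variable,
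dated exactly $r$ after the last date of the earlier one. Definition
\ref{def} then applies at lag $r$ with $u,v\le pb$, so that $u\Lip f$
and $v\Lip g$ are at most $p^2b\ell$. Each covariance is thus at most
$p^4b\Lambda\gamma(r)$ in absolute value, and
\begin{equation}\label{cov}
M(\mathbf t)\le2p^4\,b\Lambda\,\gamma(r),\qquad 1\le r\le D(\mathbf t)-b .
\end{equation}

\noindent\underline{Summation.}
If $D>3b$, the integers $r\in[D/3,2D/3]$ satisfy $b\le r\le D-b$ and
$D\le3r$. There are at least $\lfloor D/3\rfloor\ge D/6$ of them, so
their reciprocals add up to at least $1/4$. Average (\ref{cov}) over
these $r$ with weights proportional to $1/r$. Using $M\le1$ when
$D\le3b$, we get for every $\mathbf t$
\[
M(\mathbf t)\le\ind\{D(\mathbf t)\le3b\}
+8p^4\Lambda\sum_{r=b}^{n-1}\frac br\,\gamma(r)\,\ind\{D(\mathbf t)\le3r\}.
\]
Insert this in (\ref{expand}) and apply (\ref{count}) to each
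indicator. This gives the lemma with $C_p=8p^4\,p!\,2^p\,12^k$.
\hfill$\square$

\paragraph{Proof of Theorem \ref{smooth}.}
For $p=1$ the centered moment is zero, so let $p\ge2$. Since $b\ge1$,
each of the four sets of assumptions implies
\begin{equation}\label{common}
\sum_{r=b}^{n-1}\Big(\frac rb\Big)^{p-2}\gamma(r)\prec1,\qquad
\frac bn(1+\Lambda)\prec n^{-\delta}.
\end{equation}
As $k-1\le p-2$, Lemma \ref{mom} yields
\[
\sup_x\widetilde\Delta^{(p)}_{b,n}(x)\prec(b/n)^k(1+\Lambda)\prec n^{-k\delta}.
\]

Now let $p$ be even with $p\delta>2$, and fix $x$. The series
$\sum_n(\widetilde\K_{b,n}(x)-\E\widetilde\K_{b,n}(x))^p$ has
non-negative terms and finite expectation, so its terms tend to $0$
a.s. Moreover
\begin{equation}\label{bias}
\K_b(x)\le\E\widetilde\K_{b,n}(x)\le\K_b(x+\epsilon_n),
\end{equation}
and both bounds tend to $\K(x)$ by (\ref{con}). Hence
$\widetilde\K_{b,n}(x)\to\K(x)$ a.s.

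Uniformity follows as in the Glivenko--Cantelli theorem. Given $m\ge2$,
the continuity of $\K$ provides points $x_i$ with $\K(x_i)=i/m$ for
$0<i<m$. Since $\widetilde\K_{b,n}$ is non-decreasing with values in
$[0,1]$,
\begin{equation}\label{grid}
\sup_x\big|\widetilde\K_{b,n}(x)-\K(x)\big|\le
\frac1m+\max_{0<i<m}\big|\widetilde\K_{b,n}(x_i)-\K(x_i)\big| .
\end{equation}
Let $n\to\infty$ and then $m\to\infty$. \hfill$\square$

\subsection{Proofs for rough subsampling}

\paragraph{Proof of Theorem \ref{rough}.}
Fix $\epsilon\in(0,1]$, and let $\widetilde\K^\epsilon_{b,n}$ be the
smooth estimator with this constant smoothing parameter. Changing the
parameter from $1$ to $\epsilon$ multiplies $\Lambda$ by at most
$\epsilon^{-2}$, so (\ref{common}) still holds. As above, it follows
that
$\widetilde\K^\epsilon_{b,n}(x)-\E\widetilde\K^\epsilon_{b,n}(x)\to0$
a.s.\ for each $x$. Once $\epsilon_n\le\epsilon$, we have
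\[
\widetilde\K^\epsilon_{b,n}(x-\epsilon)\le\widehat\K_{b,n}(x)\le
\widetilde\K_{b,n}(x)\le\widetilde\K^\epsilon_{b,n}(x).
\]
Apply (\ref{bias}), with parameter $\epsilon$, to the two outer terms.
Almost surely, all limit points of the two inner terms lie in
$[\K(x-\epsilon),\K(x+\epsilon)]$. Letting $\epsilon\to0$ along a
sequence shows that both converge a.s.\ to $\K(x)$. Inequality
(\ref{grid}) holds for $\widehat\K_{b,n}$ as well, and makes the
convergence uniform. \hfill$\square$

\end{document}
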